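# Half the Votes or Exponentially Many Bits: Candidate Positioning under $\ell^p$-Norms with Integer $p\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how precisely a new candidate must specify a position in a spatial election with $d$ issues and $\ell^p$ distances. Cleveland, de Keijzer and Polukarov showed that, for integer $p\ge2$, polynomially many bits describe an optimal position against one opponent. We prove that for every fixed integer $p\ge 3$ this fails against two opponents, even approximately. There are elections of size polynomial in $d$ in which all voters can be won, but every rational position that wins a $1/2+\varepsilon$ share has $2^{\Omega(d)}$ bits. No complexity assumption is used. Both quantities are tight: against any number of opponents, polynomially many bits secure half of the optimum, and $2^{O(d)}$ times the input precision secures all of it. For fixed $p\in\mathbb N\cup\{\infty\}$, it follows that optimal positions of polynomial size are guaranteed exactly when there is one opponent or $p\in\{1,2,\infty\}$.

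## 1 Introduction

A candidate who has found a good platform still has to announce it. In a spatial election, voters and candidates are points of $\mathbb R^d$, and each vote goes to the nearest candidate. Announcing a platform then means writing down $d$ numbers. We ask how long these numbers must be, and how many votes are lost by keeping them short.

Cleveland, de Keijzer and Polukarov [3] study a newcomer who faces $m$ opponents under an $\ell^p$-norm with integer $p\ge2$. Their algorithms return an actual position and account for its length. For $m=1$, an optimal position of polynomial bit size exists [3, Proposition 2]. Treating the opponents one at a time gives an $m$-approximation [3, Proposition 3], whose output is again short. For several opponents they give an exact algorithm in the Euclidean case, and leave the other norms open.

One might hope that only running time stands between the factor $m$ and a short optimal position. We show that for integer $p\ge3$ and unbounded $d$ there is a further obstacle. Short positions can guarantee a factor of exactly $2$, however much time is spent on finding them.

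### Our Contributions

Throughout, $p$ is fixed, $d$ is part of the input, and coordinates are written as fractions in binary.

- **Two opponents (Section 4).** For every integer $p\ge 3$ and all large $d$, we construct elections with two opponents in which all $n$ voters can be won. Every rational position that wins at least $n/2+d$ of them needs $2^{\Omega(d)}$ times the precision of the input. On one issue, on which the opponents agree, the newcomer must differ from them by a nonzero but doubly exponentially small amount.

- **Finishing first (Section 4.4).** For the same $p$, a variant lets the newcomer collect almost twice as many votes as either opponent, although no position of polynomial size beats both.

- **Matching upper bounds (Section 5).** For every integer $p\ge2$ and every $m$, if the input coordinates have $\tau$ bits, then $O(\tau+\log(nd))$ bits per coordinate suffice for half of the optimum. A known bound from real algebraic geometry shows that $\tau2^{O(d)}$ bits suffice for the optimum.

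- **A classification (Section 5).** For $p\in\mathbb N\cup\{\infty\}$, the best ratio achievable with output of polynomial length is $1$ if $m=1$ or $p\in\{1,2,\infty\}$, and is $2$ otherwise. In particular, for $m=2$ and integer $p\ge3$, no algorithm with short output improves on the $m$-approximation of [3].

## 2 Related work

Finding a point in as many balls as possible was studied as *product positioning* by Crama, Hansen and Jaumard [4]. For the $\ell^2$- and $\ell^\infty$-norms, they proved NP-hardness in general and tractability in fixed dimension. The closest work to ours is [3], from which we take the model and the question of output length. The proof of our Theorem 2 adapts its idea of comparing two opposite points [3, Appendix E].

The one-opponent problem is essentially that of finding a best halfspace. Guruswami and Raghavendra [5] proved that the latter is NP-hard to approximate within $2-\varepsilon$, and Munteanu, Omlor and Phillips [8] give conditional and query lower bounds in fixed dimension. Those results concern the cost of finding a solution that is known to be short. Ours concerns whether a short solution exists.

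Convex programs whose solutions have exponentially many bits go back to Khachiyan's repeated-squaring example; see Pataki and Touzov [9], and Bienstock, Del Pia and Hildebrand [2] for related results on polynomial systems. In contrast, Slot, Steurer and Wiedmer [11] show that convex polynomials have short approximate minimisers.

We also use repeated squaring, but Khachiyan's example lacks two properties that we need. First, its constraints are freely chosen, whereas ours must all be balls of one norm, each with one of two given points on its boundary. Second, it is fragile: deleting every hundredth constraint leaves a system with short solutions. Our example has to survive the deletion of almost half of the constraints. We are not aware of a published superpolynomial bit-size bound for candidate positioning, whether exact or approximate.

Two classical devices enter the construction. Lemma 1 is a rational averaging identity of the kind that Hilbert used for Waring's problem [6]. Lemma 2 builds on Prouhet's method of equalising power sums by means of digit sums (see [12]).

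## 3 Preliminaries

**High-level intuition.** Picture many balls whose boundaries pass extremely close to a common interior point, arranged in pairs that face in almost opposite directions. A step away from that point leaves one ball of nearly every pair. If no short rational point lies nearby, a short position gets only about half of the votes. The difficulty is to hide such a point using voters whose own coordinates are short.

We write $[a]=\{1,\dots,a\}$.

**Definition 3.1** ([3]). An *election instance* $(d,n,m,x,t)$ consists of voters $x_1,\dots,x_n\in\mathbb Q^d$ and opponents $t_1,\dots,t_m\in\mathbb Q^d$, with no voter located at an opponent. The *critical region* of voter $i$ is the open ball
$$B_i=\{y\in\mathbb R^d:\|x_i-y\|_p<r_i\},\qquad r_i=\min_{k\in[m]}\|x_i-t_k\|_p .$$
A position $y$ receives $\nu_p(y)=|\{i:y\in B_i\}|$ votes, and $\mathrm{OPT}=\max_y\nu_p(y)$. The remaining voters vote for a nearest opponent.

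**Definition 3.2.** The *bit size* of a rational number is the total binary length of its numerator and denominator in lowest terms. The *precision* of a point or an instance is the largest bit size of its coordinates. Its *size* is the sum of these bit sizes.

Implied constants depend only on $p$ unless stated otherwise. For finite $p$, put $F_x(y)=\|x-y\|_p^p$. For $p\ge2$ this function is convex and twice continuously differentiable. In particular,
$$F_x(y)\ge F_x(y')+\langle\nabla F_x(y'),y-y'\rangle. \tag{1}$$

We write $\mathbf i$ for the imaginary unit and $\mathbb T$ for the unit circle in $\mathbb C$. Linear and bilinear forms in complex variables are real-valued forms in their real and imaginary parts. For functions on a power of $\mathbb T$, the notation $f\equiv g$ means that $f-g$ is constant there.

## 4 Competing against two candidates ($m=2$)

In this section, $p\ge3$ is an integer.

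**Theorem 1.** *There are constants $\kappa,C>0$, depending only on $p$, with the following property. Let $d\ge C$, let $n\ge 2d$ be even, and let $b\ge Cd^2\log n$ be an integer. Then there is an instance $(d,n,2,x,t)$ of precision $O(b)$, and an issue $j$ with $(t_1)_j=(t_2)_j=2^{1-b}$, such that:*

1. *some rational position receives all $n$ votes;*
2. *every $y\in\mathbb R^d$ with $\nu_p(y)\ge n/2+d$ satisfies*
$$0<2^{1-b}-y_j<2^{-b\,2^{\kappa d}}. \tag{2}$$

*A rational $y$ satisfying (2) has precision at least $b(2^{\kappa d}-1)$.*

The last sentence is immediate. If $y_j$ has denominator $Q$, then the difference in (2) is at least $2^{-b}/Q$.

**Road-map.** We embed a product of circles into the issue space, in such a way that all terms of degree three or more in a voter's distance function are constant on it. The linear and bilinear terms remain adjustable (Section 4.1). We use them to make a voter almost indifferent between an opponent and a hidden position defined by repeated squaring (Section 4.2). These voters have enough free parameters to be put in general position, and pairing them with near mirror images proves the theorem (Section 4.3).

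### 4.1 Blocks of issues

The proof of the first lemma is in Appendix A.

**Lemma 1.** *There are an integer $q=q(p)$ and rational linear forms $L_a(z,z')$, $a\in\mathbb Z_q$, on $\mathbb C^2$ such that:*

1. *$\sum_a L_a^s$ is constant on $\mathbb T^2$ for $0\le s\le p$;*
2. *$|L_a|\le2$ on $\mathbb T^2$, and one of the forms is $\operatorname{Re}z+\operatorname{Re}z'$;*
3. *the rational span of the $L_a$ contains every rational linear form, and that of the $L_a^2$ contains every rational bilinear form in $z$ and $z'$.*

A *block* is a set of $q^{p-1}$ issues, indexed by the digit strings $c\in\mathbb Z_q^{p-1}$. Write $|c|=c_1+\dots+c_{p-1}\in\mathbb Z_q$. Each block has a *type* $r\in\{1,2\}$. A voter's coordinates in a block of type $r$ are specified by functions $h_1,\dots,h_{p-1},\theta:\mathbb Z_q\to\mathbb Q$, as follows:
$$x_c=h_1(c_1)+\dots+h_{p-1}(c_{p-1})+\theta(c_1+\dots+c_r). \tag{3}$$
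Type 2 needs two digits, which is where $p\ge3$ is used. The $h_l$ will be generic, and $\theta$ will be a small correction.

We call the $h_l$ *regular* if cyclic convolution with each of them is invertible, that is, if their circulant determinants are nonzero. For fixed $h_l$, define functions on $\mathbb T^2$ by
$$M_s(\theta)=\sum_c x_c^{\,p-s}L_{|c|}^{\,s}\qquad(0\le s\le p).$$
For every real $\eta$ we have
$$\sum_c\bigl(x_c-\eta L_{|c|}\bigr)^p=\sum_{s=0}^p\binom ps(-\eta)^sM_s(\theta). \tag{4}$$
Note that $M_0(\theta)$ is constant and $M_1(\theta)$ is a linear form.

**Lemma 2.** *Consider a block of type $r$ with regular $h_l$.*

1. *$M_s(\theta)\equiv0$ for all $s>r$. Moreover, $M_2(0)\equiv 0$.*
2. *For every $f$ in the rational span of the $L_a^r$ there is a $\theta$, depending linearly on $f$, such that $M_r(\theta)-M_r(0)\equiv f$.*

*Proof.* Group the right side of (3) into $p-r$ summands. The first is
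$$h_1(c_1)+\dots+h_r(c_r)+\theta(c_1+\dots+c_r),$$
and the others are $h_l(c_l)$ for $l>r$. These summands involve disjoint sets of digits. Expand $x_c^{p-s}$ into products of $p-s$ summands.

If a product omits a summand, then it is independent of some digit. Sum over that digit first. Then $|c|$ runs through $\mathbb Z_q$, so the contribution of this product to $M_s(\theta)$ is a multiple of $\sum_aL_a^s$. By Lemma 1 it is constant.

For $s>r$, every product omits a summand. Also, when $\theta=0$ the block can be regarded as having type 1. This proves the first claim.

For $s=r$, the only products that omit nothing are the $(p-r)!$ orderings of the product of all summands. Subtracting the case $\theta=0$ gives
$$M_r(\theta)-M_r(0)\equiv(p-r)!\,q^{r-1}\sum_{a\in\mathbb Z_q}(\theta*h_{r+1}*\dots*h_{p-1})(a)\,L_a^r,$$
where $*$ is cyclic convolution. (If $r=p-1$, the convolution is just $\theta$.) By regularity, the coefficient vector on the right is an invertible linear function of $\theta$. Fix a linear rule for expressing $f$ in terms of the $L_a^r$, and solve for $\theta$. ∎

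### 4.2 A hidden position

Let $K\ge2$. The issue space consists of a special issue $0$ and, for each *level* $k\in[K]$, one block of each type. Hence
$$d=1+2Kq^{p-1}. \tag{5}$$
For $z=(z_0,\dots,z_K)\in\mathbb T^{K+1}$, let $\Phi(z)\in\mathbb R^{d-1}$ have the value $L_{|c|}(z_{k-1},z_k)$ on issue $c$ of each block of level $k$.

Let $\eta$ be rational with $0<|\eta|\le1/4$. Define $z^*\in\mathbb T^{K+1}$ by $z^*_0=-1$ and
$$e_k=1-\operatorname{Re}z_k^*,\qquad \sigma_k=\eta^2e_{k-1},\qquad z_k^*=\frac{1+\mathbf i\sigma_k}{1-\mathbf i\sigma_k},$$
where the last two equations apply for $k\ge1$. Multiplying out the last one gives
$$z_k^*-1=\mathbf i\,\eta^2\,(1-\operatorname{Re}z^*_{k-1})(z_k^*+1)\qquad(k\in[K]). \tag{6}$$
We also have $e_k=2\sigma_k^2/(1+\sigma_k^2)\le2\eta^4e_{k-1}^2$. Since $e_0=2$, induction yields
$$0<e_k\le|\eta|^{2^k}\qquad(k\in[K]). \tag{7}$$

Writing issue $0$ first, put
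$$y^*(\eta)=\bigl(0,\ \eta\Phi(z^*)\bigr),\qquad t(\eta)=\bigl(2,\ \eta\Phi(\mathbf 1)\bigr),\qquad\delta=\eta^2e_K,$$
where $\mathbf 1=(1,\dots,1)$. Both points are rational. Note that $z^*$ and $\delta$ do not change when $\eta$ changes sign.

Let $h$ denote a choice of $h_1,\dots,h_{p-1}$ for every block, made separately for different blocks. Let $X(h)$ be the point with coordinate $1$ on issue $0$, and with coordinates (3) for $\theta=0$ elsewhere. The next lemma moves $X(h)$ slightly, to a voter who prefers $y^*(\eta)$ to $t(\eta)$ by exactly $\delta$.

**Lemma 3.** *There is a constant $C_1\ge2$ with the following property. Let $H\ge d$, and let $h$ be regular with all values in $[H]$. For every $\eta=\pm2^{-b}$ with $|\eta|\le H^{-C_1}$, there is a point $x=x(h,\eta)\in\mathbb Q^d$ of precision $O(b)$ such that*
$$\|x-X(h)\|_\infty\le\tfrac14|\eta|H^{C_1}\qquad\text{and}\qquad F_x(y^*(\eta))=F_x(t(\eta))-\delta .$$

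*Proof.* Adding $-pM_1(0)$ over all blocks gives a rational linear form in $z$. Write it as
$$A(z)=\sum_{k=0}^K\operatorname{Re}(\lambda_kz_k).$$
Each $\lambda_k\in\mathbb Q(\mathbf i)$ depends only on the blocks of levels $k$ and $k+1$. Put
$$u=\frac{\eta\operatorname{Re}\lambda_0}{p},\qquad \mu=\frac{(1+u)^p-(1-u)^p-2pu}{2\eta^2}.$$
The numerator of $\mu$ is divisible by $u^3$, so $\mu$ is a polynomial in $\eta$. The voter's coordinate on issue $0$ is $1+u$.

Its other coordinates are given by (3). We choose the corrections $\theta$ so that the function $D(z)=\sum_{j\ne0}(x_j-\eta\Phi_j(z))^p$ satisfies
$$D(z)\equiv\eta A(z)-\eta^3\sum_{k=1}^K(1-\operatorname{Re}z_{k-1})\operatorname{Re}\bigl(\mathbf i\lambda_k(z_k+1)\bigr)+\eta^2\mu\operatorname{Re}z_0+\eta^2\operatorname{Re}z_K. \tag{8}$$

*Choosing the corrections.* Up to a constant, the right side of (8) has the form
$$\eta A+\sum_{k=1}^K(\eta^2f_k+\eta^3g_k).$$
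Here $g_k$ is a rational bilinear form in $z_{k-1}$ and $z_k$, and $f_k$ is a linear form in $(z_{k-1},z_k)$ with coefficients in $\mathbb Q[\eta]$.

In the type-2 block of level $k$, use Lemma 2 to choose $\theta$ with $\binom p2M_2(\theta)\equiv\eta g_k$. This $\theta$ is $\eta$ times a rational vector that does not depend on $\eta$. Hence, in this block,
$$-p\bigl(M_1(\theta)-M_1(0)\bigr)=\eta J_k$$
for a linear form $J_k$ with coefficients in $\mathbb Q[\eta]$. By (4) and Lemma 2, the block contributes $-p\eta M_1(0)+\eta^2J_k+\eta^3g_k$ to $D$, up to a constant.

In the type-1 block of level $k$, choose $\theta$ with
$$-p\bigl(M_1(\theta)-M_1(0)\bigr)\equiv\eta(f_k-J_k).$$
This block contributes $-p\eta M_1(0)+\eta^2(f_k-J_k)$, up to a constant. Summing over all blocks gives (8).

*Size of the corrections.* Every coordinate of $x-X(h)$ is a polynomial in $\eta$ of bounded degree with no constant term. Each coefficient is obtained from boundedly many values of $h$ by boundedly many arithmetic operations. Indeed, a correction involves at most two levels, and the linear systems solved have order $q$. So the coefficients have bit size $O(\log H)$. For a large enough $C_1$, this gives the stated precision and the bound on $\|x-X(h)\|_\infty$.

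*The two distances.* That bound is at most $1/4$. Therefore $|u|\le1/4$, and $x_j>1>|\eta\Phi_j(z)|$ for $j\ne0$. The absolute values in $F_x$ can thus be resolved, giving
$$F_x(y^*(\eta))-F_x(t(\eta))=(1+u)^p-(1-u)^p+D(z^*)-D(\mathbf 1).$$
We evaluate $D(z^*)-D(\mathbf 1)$ by (8). The sum over $k$ vanishes at $\mathbf 1$. At $z^*$, by (6), it cancels the terms $\eta\operatorname{Re}(\lambda_k(z_k^*-1))$ with $k\ge1$. What remains is
$$D(z^*)-D(\mathbf 1)=-2\eta\operatorname{Re}\lambda_0-2\eta^2\mu-\eta^2e_K .$$
By the definitions of $u$ and $\mu$, the first two terms add up to $(1-u)^p-(1+u)^p$. The last term is $-\delta$. ∎

### 4.3 The electorate

*Proof of Theorem 1.* We may assume that $d$ has the form (5). Otherwise, use the largest smaller dimension of that form, and add boundedly many issues on which all voters and opponents are at $0$. Setting these coordinates of a position to $0$ loses no votes, so the conclusions carry over after adjusting the constants.

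*Step 1: general position.* Let $G(h)$ be the vector with entries $X_j(h)^{p-1}$. These $d$ entries are linearly independent polynomials in the values of $h$. Indeed, the entry for issue $0$ is the constant $1$. The entry for issue $c$ of a block contains the monomial $h_1(c_1)\cdots h_{p-1}(c_{p-1})$ in the variables of that block, and no other entry does.

Take $n/2$ disjoint sets of variables $h^{(1)},\dots,h^{(n/2)}$, and put $G_i=G(h^{(i)})$. By linear independence, the determinant of any $d$ of the $G_i$ is a nonzero polynomial. Multiply all these determinants and all the circulant determinants. The product is a nonzero polynomial of degree less than
$$H=3pd\,n^d,$$
so it is nonzero at some point with all values in $[H]$. Fix such a point.

Now every $h^{(i)}$ is regular. Any $d$ of the $G_i$ form a nonsingular integer matrix with entries at most $(pH)^{p-1}$. By Cramer's rule, for every set $I$ of $d$ indices and every $v\in\mathbb R^d$,
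$$\max_{i\in I}|\langle G_i,v\rangle|\ge\gamma\|v\|_\infty,\qquad\text{where }\gamma=\frac1{d!\,(pH)^{(p-1)d}}. \tag{9}$$
Note that $\log(1/\gamma)=O(d^2\log n)$. Put $\eta=2^{-b}$. By taking $C$ large, we can ensure $\eta\le\gamma H^{-C_2}$ for any prescribed constant $C_2$.

*Step 2: the instance.* The opponents are
$$t_1=t(\eta)=(2,\eta\Phi(\mathbf 1)),\qquad t_2=-t(-\eta)=(-2,\eta\Phi(\mathbf 1)).$$
For each $i\in[n/2]$, Lemma 3 supplies a pair of voters
$$x_i^+=x(h^{(i)},\eta),\qquad x_i^-=-x(h^{(i)},-\eta).$$
The instance has precision $O(b)$. The opponents differ only on issue $0$, where $x_i^\pm$ is within $1/4$ of $\pm1$. So the nearest opponent of $x_i^+$ is $t_1$, and that of $x_i^-$ is $t_2$.

Let $y^*=y^*(\eta)$, and note that $y^*=-y^*(-\eta)$. Since $F_{-x}(-y)=F_x(y)$, Lemma 3 shows that every voter $x$ has the critical region
$$\{y:F_x(y)<F_x(y^*)+\delta\}. \tag{10}$$
As $\delta>0$, the position $y^*$ receives all $n$ votes.

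*Step 3: a position with many votes is close to $y^*$.* The $j$th entry of $\nabla F_{x_i^+}(y^*)$ is $-p\,((x_i^+)_j-y_j^*)^{p-1}$. By Lemma 3 and $\|y^*\|_\infty\le2\eta$, it differs from $-p(G_i)_j$ by at most $\eta H^{O(1)}$. The same holds for $x_i^-$ with the opposite sign. Since $d\le H$, for large $C_2$ we get
$$\bigl\|\nabla F_{x_i^\pm}(y^*)\pm pG_i\bigr\|_1\le\gamma. \tag{11}$$

Suppose that $\nu_p(y)\ge n/2+d$, and put $v=y-y^*$. Then $y$ wins both voters of at least $d$ pairs. For each such pair, (1) and (10) give $\langle\nabla F_{x_i^\pm}(y^*),v\rangle<\delta$ for both signs. With (11), this implies
$$p\,|\langle G_i,v\rangle|<\delta+\gamma\|v\|_\infty .$$
By (9), $(p-1)\gamma\|v\|_\infty<\delta$. Hence
$$\|y-y^*\|_\infty<\delta/\gamma\le\eta e_K. \tag{12}$$

*Step 4: the decisive issue.* Let $j$ be an issue of level $K$ whose form is $\operatorname{Re}z+\operatorname{Re}z'$. On this issue both opponents are at $2\eta$, while $y^*_j=2\eta-\eta(e_{K-1}+e_K)$. By (12) and (7),
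$$0<\eta e_{K-1}<2\eta-y_j<\eta(e_{K-1}+2e_K)\le\eta^{2^{K-1}}.$$
By (5), $K-1\ge\kappa d$ for a suitable $\kappa>0$ and all $d\ge C$. This proves (2). ∎

### 4.4 Consequences for approximation and rank

**Corollary 1.** *Fix integers $p\ge3$ and $m\ge2$, and $0<\varepsilon<1/2$. For all large $d$ there is an instance with $d$ issues, $m$ opponents and size $O_{p,m,\varepsilon}(d^4\log d)$, in which every rational position with at least $(1/2+\varepsilon)\mathrm{OPT}$ votes has size $2^{\Omega(d)}$.*

*Proof.* Apply Theorem 1 with $n=2\lceil d/\varepsilon\rceil$ and the least admissible $b$. Obtain $m-2$ further opponents from $t_1$ by changing its coordinate on issue $0$ to $3,\dots,m$. They are farther than $t_1$ from every voter, so the critical regions are unchanged. ∎

The rank objective of [3] counts the opponents who receive fewer votes than the newcomer. It is subject to the same obstacle.

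**Corollary 2.** *Let $p,d,n,b$ be as in Theorem 1, with $n>2d$. There is a two-opponent instance with $2n+2d$ voters and precision $O(b)$ in which some position receives $n$ votes and leaves $n/2+d$ to each opponent. Every position that receives more votes than each opponent satisfies (2).*

*Proof.* Add $n/2+d$ *loyal* voters at $(2+\eta,\eta\Phi(\mathbf 1))$, and as many at $(-2-\eta,\eta\Phi(\mathbf 1))$. Their critical regions $E_1$ and $E_2$ have radius $\eta$, and lie in $\{y_0>2\}$ and $\{y_0<-2\}$ respectively. The position $y^*$ gives the stated tally.

For $x=x_i^-$ we have $F_x(t_1)-F_x(t_2)\ge(11/4)^p-(5/4)^p>1$. On $E_1$, the function $F_x$ differs from $F_x(t_1)$ by at most $\eta H^{O(1)}<1$. So a position in $E_1$ takes no voter from $t_2$, who keeps half of the electorate and is not beaten. The case of $E_2$ is symmetric.

A position outside $E_1\cup E_2$ leaves both opponents their loyal voters. To beat them it needs more than $n/2+d$ of the original voters, so Theorem 1 applies. ∎

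## 5 Competing against many candidates

We now show that neither the share $1/2$ nor the factor $2^{\Omega(d)}$ in Theorem 1 can be strengthened, whatever the number of opponents. In this section $y^*$ is any optimal position, $S$ is the set of voters it wins, and $F_i=F_{x_i}$.

**Theorem 2.** *Fix an integer $p\ge2$. Every instance of precision $\tau$ has a position of precision $O(\tau+\log(nd))$ that receives at least $\mathrm{OPT}/2$ votes.*

*Proof.* Put $\Lambda=2^{\tau+1}nd$. No voter is located at an opponent, so $\Lambda^{-2}\le r_i\le\Lambda$. As $S\neq\varnothing$, we have $\|y^*\|_\infty\le2\Lambda$. Within $\ell^\infty$-distance $1$ of $y^*$, all first and second partial derivatives of the $F_i$ are therefore at most $\Lambda^{O(1)}$ in absolute value.

Call $i\in S$ *outer* if $\|x_i-y^*\|_p>r_i/2$. For such a voter, some coordinate of $x_i-y^*$ has absolute value at least $r_i/(2d)\ge\Lambda^{-3}$. So some entry of $g_i=\nabla F_i(y^*)$ has absolute value at least $\Lambda^{-3p}$.

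Draw $v$ uniformly from $[-1,1]^d$. Conditioning on all other coordinates of $v$ shows that
$$\Pr\bigl[\,|\langle g_i,v\rangle|<\Lambda^{-3p-1}\bigr]\le1/\Lambda<1/n .$$
We can thus fix $v$ with $|\langle g_i,v\rangle|\ge\Lambda^{-3p-1}$ for all outer $i$.

Let $\rho\le1/2$ be a power of two. Obtain $y^\pm$ by rounding each coordinate of $y^*\pm\rho v$ to a nearest multiple of $\rho^2$. By Taylor's theorem,
$$F_i(y^\pm)\le F_i(y^*)\pm\rho\langle g_i,v\rangle+\rho^2\Lambda^{O(1)}.$$
Choose $\rho=\Lambda^{-\Theta(1)}$ so that the last term is below $\rho\Lambda^{-3p-1}$ and $2d\rho<\Lambda^{-2}/2$. Then every outer voter is won by $y^+$ or by $y^-$. Every other voter in $S$ is won by both, because $\|y^\pm-y^*\|_p\le2d\rho<r_i/2$. So one of the two points wins at least half of $S$, and both have precision $O(\log\Lambda)$. ∎

The remaining upper bounds follow from standard results. The case $m=1$ with integer $p\ge2$ is due to [3], and we include a short argument for completeness.

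**Proposition 1.** *Fix $p\in\mathbb N\cup\{\infty\}$, and consider an instance of precision $\tau$ and size $N$.*

1. *If $p$ is finite, some optimal position has precision $\tau2^{O(d)}$.*
2. *If $m=1$ or $p\in\{1,2,\infty\}$, some optimal position has size $N^{O(1)}$.*

*Proof.* The set $\bigcap_{i\in S}B_i$ is open, so we may assume $y_j^*\ne(x_i)_j$ for all $i,j$. Require each $y_j-(x_i)_j$ to have the same strict sign as at $y^*$. For finite $p$, the conditions $y\in B_i$, $i\in S$, then become strict polynomial inequalities of degree at most $p$. After clearing denominators, their coefficients have $O(d\tau)$ bits.

Basu, Pollack and Roy [1, Theorem 4.1.2] show the following. A solvable system of strict polynomial inequalities in $d$ variables, of degree at most $\Delta$ (where $\Delta\ge2$) and with $\beta$-bit integer coefficients, has a rational solution of precision $\beta\Delta^{O(d)}$. This gives the first claim.

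For $p=1$ the system above is linear, and for $p=\infty$ each $B_i$ is an open box. A solvable rational system of strict or weak linear inequalities has a solution of polynomial size [10, Chapter 10].

For $p=2$, minimising $\max_{i\in S}(F_i(y)-r_i^2)$ amounts to the convex quadratic program
$$\min\ \|y\|_2^2+s\quad\text{subject to}\quad s\ge\|x_i\|_2^2-r_i^2-2\langle x_i,y\rangle\quad(i\in S).$$
Its minimum is attained and negative. A rational convex quadratic program that attains its minimum has a minimiser of polynomial size [7], and this minimiser wins all of $S$.

Finally, let $m=1$ and $2\le p<\infty$. By (1), $\langle\nabla F_i(t_1),y^*-t_1\rangle<0$ for all $i\in S$. So the rational linear system $\langle\nabla F_i(t_1),v\rangle\le-1$, $i\in S$, has a solution $v$ of polynomial size. For $0<\rho\le1$, Taylor's theorem gives
$$F_i(t_1+\rho v)\le F_i(t_1)-\rho+\rho^2\,2^{N^{O(1)}}.$$
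Hence $t_1+\rho v$ wins all of $S$ for some $\rho$ of polynomial bit size. ∎

**Corollary 3.** *Fix $p\in\mathbb N\cup\{\infty\}$ and $m\ge1$, and let $d$ be part of the input. Consider algorithms of unrestricted running time that output a rational position of size polynomial in the size of the instance. Their best approximation ratio for $\nu_p$ is $1$ if $m=1$ or $p\in\{1,2,\infty\}$, and is exactly $2$ otherwise.*

*Proof.* For the upper bounds, try all positions within the size bound of Proposition 1(2) or Theorem 2. The lower bound is Corollary 1. ∎

## 6 Discussion

For integer $p\ge3$, the guarantee of a short optimal position in [3] ends at one opponent. A second opponent can cost a candidate with a short platform almost half of the attainable votes, and further opponents cannot make this loss exceed one half.

Theorem 1 concerns explicit output. It also covers algebraic coordinates given by the full coefficient list of a defining integer polynomial, as one sees by applying Cauchy's root bound to the difference in (2). It does not cover arithmetic circuits, since the recursion for $z^*$ describes our hidden position concisely. For the same reason, it excludes the position as a polynomial-size certificate for the decision problem, but does not exclude other certificates. It is also consistent with polynomial-time algorithms in fixed dimension, for which it shows that the output length must carry a factor exponential in $d$.

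We have not optimised the constants, and the dimension in which the construction starts to apply is large. It would be interesting to determine how the base of the exponential depends on $p$. The case of non-integer $p$ is not covered either, because Lemma 2 relies on the finite expansion (4).

## Appendix A. Proof of Lemma 1

Let $\mathbb T_{\mathbb Q}=\mathbb T\cap\mathbb Q(\mathbf i)$, which is dense in $\mathbb T$. Put $\psi(\omega)=(\omega,\omega^2,\dots,\omega^p)\in\mathbb C^p\cong\mathbb R^{2p}$.

We claim that $0$ lies in the convex hull of $\psi(\mathbb T_{\mathbb Q})$. Otherwise, some nonzero real linear functional is nonnegative on $\psi(\mathbb T_{\mathbb Q})$, and by density on $\psi(\mathbb T)$. This gives a nonzero, nonnegative trigonometric polynomial with mean zero, which is impossible.

So $0$ is a convex combination of finitely many rational vectors $\psi(\omega)$. The weights solve a rational linear system, and can be taken rational. Clearing denominators gives a nonempty finite multiset $W$ of points of $\mathbb T_{\mathbb Q}$ with
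$$\sum_{\omega\in W}\omega^l=0\qquad(0<|l|\le p), \tag{13}$$
where the negative exponents follow by conjugation. Property (13) is preserved by rotations and by multiset unions. Divide $W$ by one of its elements, and then take the union of its rotations by $\pm1,\pm\mathbf i$. We may thus assume that $W$ contains $\pm1$ and $\pm\mathbf i$.

Let $q=|W|^2$, and index the forms
$$\operatorname{Re}(\omega z)+\operatorname{Re}(\omega'z'),\qquad(\omega,\omega')\in W\times W,$$
by $\mathbb Z_q$ in any order. For $z\in\mathbb T$ and $0\le s\le p$,
$$\sum_{\omega\in W}\bigl(\operatorname{Re}(\omega z)\bigr)^s=2^{-s}\sum_{l=0}^s\binom slz^{s-2l}\sum_{\omega\in W}\omega^{s-2l}.$$
By (13), only a term with $s=2l$ can survive, so this sum does not depend on $z$. The first claim of the lemma now follows from the binomial theorem. The second is immediate.

For the third, let $\xi\in\{\operatorname{Re}z,\operatorname{Im}z\}$ and $\xi'\in\{\operatorname{Re}z',\operatorname{Im}z'\}$. Both $\xi+\xi'$ and $\xi-\xi'$ occur among the forms. Their span contains $\xi$ and $\xi'$, and the difference of their squares is $4\xi\xi'$. ∎
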